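\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,framed}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{\rm op}}
\newcommand{\Fr}{{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Perturbed Davis--Yin Splitting for Weakly Convex Optimisation:
Escaping Saddle Points Without Hessian Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing saddle point avoidance results for proximal splitting methods are
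asymptotic, and they need smoothness or an active manifold at every saddle.
We prove a finite-time guarantee that needs neither. For a sum of three weakly
convex functions, two of them smooth and the third arbitrary, a restarted and
randomly perturbed Davis--Yin method finds, with high probability, an
approximate second-order stationary point of the Moreau envelope, in the sense
of Goldstein. The number of iterations is polynomial in the inverse tolerances
and only polylogarithmic in the dimension $d$. It grows as the square root of
the smoothness constant of the smooth proximal term. That term may instead be
nonsmooth and Lipschitz continuous, at a cost proportional to $\sqrt d$.
The method uses no second derivatives, and learns the covariance of its
perturbations from differences of shadow iterates. If the nonsmooth term is
separable and the smooth part has a Lipschitz Hessian, then for suitable
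tolerances the output is close to an exact local minimiser of a slightly
perturbed problem, with no strict saddle or strict complementarity assumption.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}\ \varphi(x):=f(x)+g(x)+h(x),
\end{equation}
in which all three terms are weakly convex, $h$ is smooth, and the proximal
operators of $f$ and $g$ can be evaluated. With stepsize $\gamma>0$ and no
relaxation, the Davis--Yin (DY) method \cite{DY} reads
\begin{equation}\label{eq:DY}
 \left\{\begin{array}{rcl}
 x^k&=&\prox_{\gamma f}(z^k)\\
 y^k&=&\prox_{\gamma g}\big(2x^k-z^k-\gamma\nabla h(x^k)\big)\\
 z^{k+1}&=&z^k+y^k-x^k.
 \end{array}\right.
\end{equation}
Atenas \cite{Atenas} showed that a version of \eqref{eq:DY} with damping in the
\emph{shadow sequence} $(x^k)$ almost surely does not converge to a strict
saddle point. His theorem requires $f$ and $h$ to be $C^2$, an active manifold
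at each saddle, and commutation conditions on the Hessians. He also observed
numerically that the method tolerates very long steps, and asked about the case
of nonsmooth $f$.

An avoidance theorem does not say how long it takes to leave a saddle, and even
gradient descent can take exponential time \cite{Du}. In this work we bound the
number of DY iterations needed to reach a point without significant negative
curvature, when nothing is known about $g$ beyond weak convexity.

We measure curvature through the Moreau envelope. If $\varphi$ is $\rho$-weakly
convex, then
\begin{equation}\label{eq:F}
 F(x):=\min_{y\in\R^d}\Big\{\frac{\varphi(y)}{2\rho}+\frac12\|y-x\|^2\Big\}
\end{equation}
has a $1$-Lipschitz gradient. Its Hessian exists almost everywhere, but is
usually discontinuous. Let $\partial^2_\eps F(x)$ be the closed convex hull of
the matrices $\nabla^2F(y)$, over all $y$ with $\|y-x\|\le\eps$ at which
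$\nabla F$ is differentiable. We call $x$ \emph{$(\eps,\delta)$-second-order
stationary} if
\begin{equation}\label{eq:SOSP}
 \|\nabla F(x)\|\le\eps\qquad\text{and}\qquad
 H\succeq-\delta I\ \text{ for some }H\in\partial^2_\eps F(x).
\end{equation}
This is a second-order analogue of Goldstein stationarity \cite{Goldstein};
see \cite{GuanSo}. If $\nabla^2F$ is $L_2$-Lipschitz on the ball of radius
$\eps$ around $x$, it gives the usual condition
$\nabla^2F(x)\succeq-(\delta+L_2\eps)I$. Some relaxation of local optimality is
unavoidable, since testing it is already NP-hard for quadratic programs
\cite{MK}.

\medskip
\noindent\emph{Related work.} Asymptotic saddle avoidance for splitting and
proximal methods is studied in \cite{LiuYin,DD,Atenas}. Convergence of DY to
stationary points with nonsmooth terms and vanishing stepsizes is proved in
\cite{AS}. For functions with a Lipschitz Hessian, perturbed gradient descent
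escapes saddles in time polylogarithmic in $d$ \cite{Jin}.

Davis, D\'iaz and Drusvyatskiy \cite{DDD} extended the latter result to weakly
convex functions; see also \cite{Huang}. They assume that $\nabla^2F$ is
Lipschitz on balls of a fixed radius around all nearly stationary points. This
holds for generic semialgebraic problems, but with constants that are not
controlled by the data. For a quadratic plus the $\ell_1$-norm, $\nabla^2F$ is
piecewise constant, and its jumps approach a stationary point as strict
complementarity deteriorates. For linear or bound constraints, second-order
guarantees that use the explicit active set are available \cite{Lu,XW}.

Guan and So \cite{GuanSo} dispense with Hessian regularity. They compute
Goldstein second-order stationary points of smooth and of weakly convex
functions by randomised smoothing. Isotropic smoothing within a ball of radius
$\eps$ yields a Hessian with Lipschitz constant of order $\sqrt d/\eps$, so this
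approach pays powers of the dimension.

\medskip
\noindent\emph{Novelty.} We obtain the polylogarithmic dependence on $d$ of
\cite{Jin,DDD} with no Hessian regularity. Let $f$ and $h$ be $L_f$- and
$L_h$-smooth, let $\rho$ bound the weak convexity moduli as in
Assumption~\ref{a:1}, and let $\Delta$ bound the initial optimality gap.
Theorem~\ref{t:main} shows that \eqref{eq:SOSP} is reached with high probability
in
\[
 \widetilde O\bigg(\Big(1+\sqrt{\frac{L_f}{\rho}}+\frac{L_h}{\rho}\Big)
 \Big(1+\frac{\Delta}{\rho\eps^2}\Big)\,\delta^{-7}\bigg)
\]
DY iterations, where $\widetilde O$ hides only logarithmic factors. The same
theorem covers nonsmooth Lipschitz $f$, with a factor $\sqrt d$. The underlying
result, Theorem~\ref{t:abstract}, applies to every function that is bounded
below and has a Lipschitz gradient. To our knowledge it is new even when exact
gradients are available. Theorem~\ref{t:separable} shows that, for separable
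penalties, \eqref{eq:SOSP} implies proximity to an exact local minimiser of a
nearby problem, with dimension-free constants.

These results concern a method that restarts \eqref{eq:DY} on regularised
problems with perturbed centres. We make no such claim for the unmodified
iteration.

The main idea is as follows. The expected change of $F$ under a Gaussian
perturbation with covariance $P$ is an average of $\ip{\nabla^2F}{P}$ along the
perturbation. A perturbation that fails to decrease $F$ thus reveals a Hessian
that is not negative against $P$. We update $P$ by matrix multiplicative weights
\cite{TRW,AK}. After polylogarithmically many failures, the revealed Hessians
have an almost positive semidefinite average. The difficulty is to sample from
$P$ using only differences of gradients, which are not close to linear at any
prescribed scale. We show that they suffice, because the \emph{Jacobian} of the
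resulting nonlinear sampler is close to the right matrix in mean square.

Several ingredients have earlier versions. The alternative between descent and
a better certificate follows the first-order methods of \cite{ZLJSJ,CMO}. Oja's
iteration \cite{Oja} with gradient differences is used in \cite{Neon2}, under a
Lipschitz Hessian. Products of random matrices are controlled through uniform
smoothness in \cite{HNTW}. Gaining a square root from strongly convex
subproblems is the principle of \cite{Catalyst}.

\medskip
\noindent\emph{Structure of the paper.} Section~\ref{s:prelim} collects standard
facts. Section~\ref{s:map} studies the shadow iterate of \eqref{eq:DY} as a
function of a proximal centre. Section~\ref{s:method} defines the perturbed
method and bounds its complexity. Section~\ref{s:minimisers} derives
consequences for local minimisers, and Section~\ref{s:conclusion} lists open
questions.

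\section{Notation and Preliminaries}\label{s:prelim}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz, and
\emph{$\rho$-weakly convex} if adding $\frac\rho2\|\cdot\|^2$ makes it convex.
For matrices, $\ip AB=\tr(A^\top B)$, and $\|A\|_\ell$ is the Schatten
$\ell$-norm, with $\|A\|_\Fr=\|A\|_2$ and $\|A\|_\op=\|A\|_\infty$. The Jacobian
of a map $G$ is $\nabla G$. The letters $\xi$ and $\omega$ denote standard
Gaussian vectors in $\R^d$.

\subsection{Variational Analysis}

Let $\phi$ be proper, lower semicontinuous and $\rho$-weakly convex, and let
$0<\nu<1/\rho$. The Moreau envelope
$\phi^M_\nu(x)=\min_y\{\phi(y)+\frac1{2\nu}\|y-x\|^2\}$ has a unique minimiser
$\prox_{\nu\phi}(x)$. It satisfies $\phi^M_\nu\le\phi$,
$\inf\phi^M_\nu=\inf\phi$ and $\nabla\phi^M_\nu=(I-\prox_{\nu\phi})/\nu$.
It is $\frac{\rho}{1-\nu\rho}$-weakly convex and
$\max\{\frac1\nu,\frac\rho{1-\nu\rho}\}$-smooth \cite{HLO}. In particular, the
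function in \eqref{eq:F} is $1$-smooth, and
\[
 \nabla F(q)=q-p(q),\qquad p(q):=\prox_{\varphi/(2\rho)}(q).
\]

\subsection{Gaussian and Matrix Inequalities}

For a Lipschitz map $V:\R^d\to\R^d$ and a symmetric matrix $B$, Gaussian
integration by parts and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:gauss}
 \E\ip{V(\xi)}{B\xi}=\E\tr\big(B\,\nabla V(\xi)\big),\qquad
 \E\|V(\xi)-\E V(\xi)\|^2\le\E\|\nabla V(\xi)\|_\Fr^2 .
\end{equation}
We use the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric
$A,B$, and H\"older's inequality for Schatten norms.

For $2\le\ell<\infty$, Ball, Carlen and Lieb \cite{BCL} proved that
$\|X+Y\|_\ell^2+\|X-Y\|_\ell^2\le2\|X\|_\ell^2+2(\ell-1)\|Y\|_\ell^2$. Thus
$t\mapsto\|X+tY\|_\ell^2-(\ell-1)t^2\|Y\|_\ell^2$ is concave, and lies below its
tangent at $0$. Taking conditional expectations, any bounded matrix martingale
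differences $Y_j$ satisfy
\begin{equation}\label{eq:mart}
 \E\Big\|\sum_jY_j\Big\|_\ell^2\le(\ell-1)\sum_j\E\|Y_j\|_\ell^2 .
\end{equation}

\section{The Davis--Yin Solution Map}\label{s:map}

\begin{assumption}\label{a:1}
In problem \eqref{eq:problem}, the following hold.
\begin{enumerate}
\item[(i)] $f:\R^d\to\R$ is $\rho_f$-weakly convex, and it is either
(a) $L_f$-smooth or (b) $M_f$-Lipschitz continuous.
\item[(ii)] $g:\R^d\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and
$\rho_g$-weakly convex, and $h$ is $L_h$-smooth and $\rho_h$-weakly convex.
\item[(iii)] We know a number $\rho>0$ with $\rho\ge2\rho_f+\rho_g+\rho_h$, a
point $x^0$, and a bound $\varphi(x^0)-\inf\varphi\le\Delta<\infty$.
\end{enumerate}
\end{assumption}

Dividing $\varphi$ by $2\rho$, we assume in all proofs that $\rho=\frac12$.
When $f$ is smooth, we may also add $\frac{\rho_f}2\|\cdot\|^2$ to $f$ and
$\frac{\rho_g}2\|\cdot\|^2$ to $g$, and subtract both from $h$. Then $f$ and $g$
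are convex and $h$ is $\frac12$-weakly convex. This only rescales the proximal
operators, and increases $L_f$ and $L_h$ by at most $\frac12$.

Given a centre $q\in\R^d$, we run \eqref{eq:DY} with $h$ replaced by
$h+\frac12\|\cdot-q\|^2$, from
\[
 z^0=q+\gamma\nabla f(q).
\]
As in \cite{Atenas}, this starts the shadow sequence at a prescribed point,
here $q$. We write $x^n(q)$ for the $n$-th shadow iterate. Linear convergence in
this setting is classical \cite{DY,GB}. We also need the map $q\mapsto x^n(q)$
to have an absolute Lipschitz constant.

\begin{lemma}[Long-step solution map]\label{l:DY}
Let $f$ be convex and $L_f$-smooth, $g$ proper, lower semicontinuous and convex,
and $h$ $L_h$-smooth and $\frac12$-weakly convex. Let $\zeta\in(0,1]$, and set
\[
 \kappa=\max\{\sqrt{L_f},\,2L_h+2\},\qquad\gamma=1/\kappa,\qquad
 n=\big\lceil16\kappa\log\big((1+\kappa)/\zeta\big)\big\rceil .
\]
Then $q\mapsto x^n(q)$ is $7$-Lipschitz, and
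$\|x^n(q)-p(q)\|\le\zeta\|q-p(q)\|$ for all $q$.
\end{lemma}

\begin{proof}
Compare one step of two runs whose centres differ by $Q$. Let $X,Y,Z,Z^+$ be the
differences of $x^k,y^k,z^k,z^{k+1}$. Let $U$ and $W$ be the differences of
$\gamma\nabla f(x^k)$ and of $\gamma(\nabla h(x^k)+x^k)$. Let $V$ be the
difference of the elements of $\gamma\partial g(y^k)$ produced by the second
proximal step. Then
\[
 Z=X+U,\qquad R:=X-Y=U+V+W-\gamma Q,\qquad Z^+=Z-R.
\]
Hence $\ip ZR=\|R\|^2+\ip UX+\ip Y{V+W-\gamma Q}$. Using $\ip YV\ge0$ and
$Y=X-R$,
\begin{align*}
 \|Z^+\|^2&\le\|Z\|^2-2\ip UX-2\ip X{W-\gamma Q}+2\ip R{W-\gamma Q}-\|R\|^2\\
 &\le\|Z\|^2-2\ip UX-2\ip XW+2\gamma\ip XQ+2\|W\|^2+2\gamma^2\|Q\|^2 .
\end{align*}
Cocoercivity gives $\ip UX\ge\gamma\|U\|^2$, since $\gamma^2L_f\le1$, and
$2\|W\|^2\le\ip XW$, since $\gamma(L_h+1)\le\frac12$. Strong convexity gives
$\ip XW\ge\frac\gamma2\|X\|^2$. Also $2\ip XQ\le\frac14\|X\|^2+4\|Q\|^2$ and
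$\gamma\le\frac12$. Therefore
\[
 \|Z^+\|^2\le\|Z\|^2-2\gamma\|U\|^2-\tfrac\gamma4\|X\|^2+5\gamma\|Q\|^2
 \le\big(1-\tfrac\gamma8\big)\|Z\|^2+5\gamma\|Q\|^2 .
\]
The map $I+\gamma\nabla f$ is $(1+\kappa)$-Lipschitz,
$(1+\kappa)(1-\gamma/8)^{n/2}\le\zeta$, and $\|X\|\le\|Z\|$. After $n$ steps we
thus have $\|X\|^2\le(\zeta^2+40)\|Q\|^2$, which is the first claim. For the
second, take $Q=0$ and compare with the constant run
$z^k=p(q)+\gamma\nabla f(p(q))$.
\end{proof}

\begin{proposition}[Approximate gradients of the envelope]\label{p:oracle}
Let Assumption~\ref{a:1} hold with $\rho=\frac12$, and let $\eps>0$ and
$\zeta\in(0,1]$. There is an $8$-Lipschitz map $G:\R^d\to\R^d$ with
\begin{equation}\label{eq:oracle}
 \|G(q)-\nabla F(q)\|\le\zeta\big(\eps+\|\nabla F(q)\|\big)
 \qquad\text{for all }q,
\end{equation}
whose evaluation takes $O(\kappa\log(2\kappa/\zeta))$ DY iterations. Here
$\kappa=1+L_h+\sqrt{L_f}$ in case (a), and $\kappa=1+L_h+M_f/(\zeta\eps)$ in
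case (b).
\end{proposition}

\begin{proof}
In case (a), move the quadratics as above and take $G(q)=q-x^n(q)$.

In case (b), first replace $f$ by $f^M_\nu$, where
$\nu=\min\{1,(\zeta\eps/(2M_f))^2\}$. Since $\rho_f\le\frac14$, this function is
$\nu^{-1}$-smooth and $2\rho_f$-weakly convex, so the construction of case (a)
applies. Its gradient and its proximal operator
\[
 \prox_{\gamma f^M_\nu}=I+\tfrac{\gamma}{\gamma+\nu}\big(\prox_{(\gamma+\nu)f}-I\big)
\]
each need one proximal step on $f$. Let $p_\nu(q)$ be the proximal point of the
modified problem. The objectives defining $p(q)$ and $p_\nu(q)$ are
$\frac12$-strongly convex, and $0\le f-f^M_\nu\le\nu M_f^2/2$. Adding their
quadratic growth inequalities gives
$\|p(q)-p_\nu(q)\|\le\sqrt\nu M_f\le\zeta\eps/2$. Together with
$\|x^n(q)-p_\nu(q)\|\le\zeta\|q-p_\nu(q)\|$, this proves \eqref{eq:oracle}.
\end{proof}

\section{The Perturbed Davis--Yin Method}\label{s:method}

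\subsection{Formulation}

Fix $\eps>0$, $\delta\in(0,1]$, a failure probability $\beta\in(0,1)$, and
$\Delta\geq0$. We use the following parameters, without attempting to optimise
the constants:
\begin{equation}\label{eq:param}
\begin{gathered}
 \theta=\frac\delta{16},\qquad m=\Big\lceil32\log\frac{48}{\theta^2}\Big\rceil,
 \qquad\chi=\frac{\theta\eps^2}{64m^2},\qquad\sigma^2=\frac{\chi}{2d},\\
 T=\bigg\lceil\Big(\frac{120m^2}\theta\Big)^2
   \log\frac{2d(1+\Delta/\chi)}\beta\bigg\rceil,\qquad N=(256T)^2,\\
 \zeta=\frac{\sigma}{48\eps T},\qquad
 \tau=\frac{\sigma\theta e^{-9\theta T}}{512T\sqrt d}.
\end{gathered}
\end{equation}
The analysis needs only the following properties of $F$ and $G$.

\begin{assumption}\label{a:2}
The function $F:\R^d\to\R$ is $1$-smooth, and $F(x^0)-\inf F\le\Delta$. The map
$G$ is $8$-Lipschitz and satisfies \eqref{eq:oracle} with $\zeta$ as in
\eqref{eq:param}.
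\end{assumption}

Perturbations are generated from a list of points $y_1,\dots,y_t$, with
$0\le t\le T$. Draw $q_0,\dots,q_{N-1}$ independently, each equal to a uniformly
chosen point of the list plus an independent copy of $\sigma\omega$. Set
$\eta=\theta t/(2N)$, and define $\Psi(\xi):=w^N$ by
\begin{equation}\label{eq:probe}
 w^0=\xi,\qquad
 w^{k+1}=w^k-\eta\,\frac{G(q_k+\tau w^k)-G(q_k-\tau w^k)}{2\tau}.
\end{equation}
For the empty list, $\Psi(\xi):=\xi$. We call $\Psi(\xi)$ a \emph{probe}. Every
probe uses fresh samples $\xi,q_0,\dots,q_{N-1}$. For fixed $q_k$, the map
$\Psi$ is Lipschitz and odd. Since $8\eta<1$, it vanishes only at $0$.

\begin{framed}
\noindent\textbf{Algorithm 1.} Start from $x=x^0$.
\begin{enumerate}
\item While $\|G(x)\|>\eps/2$, replace $x$ by $x-G(x)$.
\item (\emph{Search.}) Start with an empty list. For $t=1,\dots,T$:
 \begin{enumerate}
 \item[(a)] Draw $m$ probes. Let $\hat b$ be the largest of their norms, and set
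 $\alpha=\eps/(8\sqrt m\,\hat b)$.
 \item[(b)] Draw one more probe $w$. Set $v=\alpha w$ if
 $\|\alpha w\|\le\eps/2$, and $v=0$ otherwise.
 \item[(c)] If $\frac1T\sum_{i=0}^{T-1}\ip{G(x+\frac iTv)}{v}\le-2\chi$, replace
 $x$ by $x+v$ and go to Step~1.
 \item[(d)] Draw $s\in[0,1]$ with density $2s$, and append $y_t=x+sv$ to the
 list.
 \end{enumerate}
\item Return $x$.
\end{enumerate}
\end{framed}

\subsection{Properties of the Probes}

Throughout this subsection, Assumption~\ref{a:2} holds,
$\|\nabla F(x)\|\le\eps$, and $y_1,\dots,y_t$ is a fixed list of points within
distance $\eps/2$ of $x$. Define
\[
 F_\sigma(y)=\E F(y+\sigma\omega),\qquad
 H(y)=\nabla^2F_\sigma(y)=\E\nabla^2F(y+\sigma\omega),\qquad
 \hat H(y)=\E\nabla G(y+\sigma\omega).
\]
Then $\|H(y)\|_\op\le1$ and $|F_\sigma-F|\le\sigma^2d/2=\chi/4$.

\begin{lemma}\label{l:smooth}
Let $\|y-x\|\le\eps/2$. Then
\begin{enumerate}
\item[(i)] $H(y)$ is within $\theta$ of $\partial^2_\eps F(x)$ in operator norm;
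\item[(ii)] $\|\hat H(y')-H(y)\|_\op\le\frac1{16T}+\frac8\sigma\|y'-y\|$ for all
$y'\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Conditioning on $\sigma\|\omega\|\le\eps/2$ in the definition of $H(y)$
gives an element of $\partial^2_\eps F(x)$. It changes $H(y)$ by at most
$2\Pb(\sigma\|\omega\|>\eps/2)\le8\sigma^2d/\eps^2\le\theta$.

(ii) Integration by parts gives
$\hat H(y)-H(y)=\sigma^{-1}\E[(G-\nabla F)(y+\sigma\omega)\,\omega^\top]$. Test
this matrix against unit vectors, and use the Cauchy--Schwarz inequality and
\eqref{eq:oracle}. Its operator norm is at most
\[
 \sigma^{-1}\zeta\big(\eps+\|\nabla F(y)\|+\sigma\sqrt d\big)
 \le3\zeta\eps/\sigma=1/(16T).
\]
The laws of $y+\sigma\omega$ and $y'+\sigma\omega$ are within total variation
distance $\|y'-y\|/(2\sigma)$, and $\|\nabla G\|_\op\le8$. Hence
$\|\hat H(y')-\hat H(y)\|_\op\le8\|y'-y\|/\sigma$.
\end{proof}

We associate with the list the quantities
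\begin{equation}\label{eq:B}
 B=\exp\Big(-\frac\theta2\sum_{j=1}^tH(y_j)\Big),\qquad b=\|B\|_\Fr,\qquad
 P=\frac{B^2}{b^2}.
\end{equation}
Thus $P\succeq0$ and $\tr P=1$. The algorithm never computes these matrices. The
next result shows that a probe nevertheless behaves like $B\xi$. It is essential
that the error is relative to $b$, with no factor depending on $d$.

\begin{proposition}[Probes are almost linear]\label{p:probe}
We have
\[
 \E\|\nabla\Psi(\xi)-B\|_\Fr^2\le\theta^2b^2\qquad\text{and}\qquad
 \E\|\Psi(\xi)-B\xi\|^2\le\theta^2b^2 .
\]
\end{proposition}

\begin{proof}
For fixed $q_k$, the map $\Psi-B$ is odd. The second estimate therefore follows
from the first and \eqref{eq:gauss}. The first is trivial if $t=0$, so let
$t\ge1$. Put $\bar H=\frac1t\sum_jH(y_j)$ and $A=e^{-\eta\bar H}$, so that
$A^N=B$. Note that
\begin{equation}\label{eq:eta}
 \eta N\le\theta T/2,\qquad\eta\sqrt N\le\theta/512,\qquad\|A^{-1}\|_\op\le2 .
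\end{equation}

Fix $\xi$. Given $q_0,\dots,q_{k-1}$, the vector $w^k$ is determined and $q_k$
has a density. Hence $G$ is almost surely differentiable at $q_k\pm\tau w^k$. By
the chain rule, $\nabla\Psi(\xi)=J_N$, where
\[
 J_0=I,\qquad J_{k+1}=(I-\eta M_k)J_k,\qquad
 M_k=\tfrac12\big(\nabla G(q_k+\tau w^k)+\nabla G(q_k-\tau w^k)\big).
\]

Suppose first that $\|\xi\|\le R_0:=4\sqrt d\,e^{5\theta T}/\theta$. By
\eqref{eq:probe}, $\|w^k\|\le e^{4\theta T}R_0$, and so
$8\tau\|w^k\|/\sigma\le1/(16T)$. Let $\bar M_k$ be the expectation of $M_k$
given $q_0,\dots,q_{k-1}$. It is the average of the matrices
$\hat H(y_j\pm\tau w^k)$, so Lemma~\ref{l:smooth}(ii) gives
$\|\bar M_k-\bar H\|_\op\le1/(8T)$. We can therefore write
\[
 I-\eta M_k=A+D_k+E_k,\qquad D_k=\eta(\bar M_k-M_k),
\]
where the $D_k$ are martingale differences, $\|D_k\|_\op\le16\eta$, and
$\|E_k\|_\op\le\eta^2+\eta/(8T)$. Then
\begin{equation}\label{eq:duhamel}
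 J_k-A^k=\sum_{j<k}A^{k-1-j}D_jJ_j+\sum_{j<k}A^{k-1-j}E_jJ_j .
\end{equation}

We let the norm vary with $k$. Write $\|\cdot\|_{(k)}$ for the Schatten norm
with exponent $2N/k$, which is the operator norm for $k=0$ and the Frobenius
norm for $k=N$. Then $\|A^k\|_{(k)}=b^{k/N}$. For any matrix $X$ and
$j<k\le N$, H\"older's inequality gives
\[
 \|A^{k-1-j}XJ_j\|_{(k)}
 \le\|A^{k-j}\|_{(k-j)}\|A^{-1}X\|_\op\|J_j\|_{(j)}
 \le2b^{(k-j)/N}\|X\|_\op\|J_j\|_{(j)} .
\]
Set $a_k=b^{-k/N}(\E\|J_k-A^k\|_{(k)}^2)^{1/2}$ and
$a=\max_{0\le k\le N}a_k<\infty$. Then $a_0=0$ and
$(\E\|J_j\|_{(j)}^2)^{1/2}\le(1+a)b^{j/N}$. Apply \eqref{eq:mart} with
$\ell=2N/k$ to the first sum in \eqref{eq:duhamel}, and the triangle inequality
to the second. By \eqref{eq:eta}, for $1\le k\le N$,
\[
 a_k\le(1+a)\bigg[32\eta\sqrt{\frac{2N}k\cdot k}
 +2N\Big(\eta^2+\frac\eta{8T}\Big)\bigg]\le(1+a)\frac\theta4 .
\]
Hence $a\le\theta/2$, and $\E\|J_N-B\|_\Fr^2\le\theta^2b^2/4$ for this $\xi$.

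For every $\xi$, we have $\|J_N\|_\Fr\le\sqrt d\,e^{4\theta T}$ and
$b\ge\sqrt d\,e^{-\theta T/2}$. Thus $\|J_N-B\|_\Fr\le2e^{5\theta T}b$. As
$\Pb(\|\xi\|>R_0)\le d/R_0^2$, the event $\|\xi\|>R_0$ contributes at most
$\theta^2b^2/4$ to the expectation.
\end{proof}

\begin{lemma}[Size of a probe]\label{l:size}
We have
\[
 \E\big[\|\Psi(\xi)\|^2;\ \|\Psi(\xi)\|>\sqrt m\,b\big]\le5\theta^2b^2 .
\]
Moreover, the largest norm $\hat b$ of $m$ independent probes lies in
$[b/4,\sqrt m\,b]$ with probability at least $1-6\theta^2$.
\end{lemma}

\begin{proof}
Let $u=\Psi(\xi)-B\xi$ and $S=\|B\xi\|^2/b^2$. The variable $S$ is a convex
combination of squared standard Gaussians. Hence $\E S=1$, $\E S^2\le3$ and
$\E e^{S/4}\le\sqrt2$. Since $S\le8e^{S/8}$, we get
\[
 \E[S;\,S>m/4]\le8\sqrt2\,e^{-m/32}\le\theta^2/4 .
\]
One of $\|B\xi\|$ and $\|u\|$ is at least $\|\Psi(\xi)\|/2$. The expectation in
the statement is therefore at most
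$4b^2\E[S;S>m/4]+4\E\|u\|^2\le5\theta^2b^2$.

In particular, $\Pb(\|\Psi(\xi)\|>\sqrt m\,b)\le5\theta^2/m$, so
$\Pb(\hat b>\sqrt m\,b)\le5\theta^2$. The Paley--Zygmund inequality gives
$\Pb(S>1/4)\ge3/16$, while $\Pb(\|u\|>b/4)\le16\theta^2\le1/16$. Each probe thus
has norm at least $b/4$ with probability at least $1/8$, and
$\Pb(\hat b<b/4)\le(7/8)^m\le\theta^2$.
\end{proof}

We now relate the change of $F$ along a probe to the Hessian at a random point
of the probe. Closeness of $\Psi(\xi)$ to $B\xi$ would not suffice here, because
the Lipschitz constant of $H$ may be of order $1/\sigma$. We use the Jacobian
estimate instead.

\begin{lemma}[Expected change along a probe]\label{l:stein}
Let $\alpha>0$, $r=\alpha b$ and $v=\alpha\Psi(\xi)$. Let $s\in[0,1]$ be
independent of $v$, with density $2s$. Then
\[
 \Big|\frac2{r^2}\,\E\big[F(x+v)-F(x)\big]-\E\ip{H(x+sv)}{P}\Big|
 \le3\theta+\frac\chi{r^2}.
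\]
\end{lemma}

\begin{proof}
Replacing $F$ by $F_\sigma$ changes the first term by at most $\chi/r^2$. For
$\lambda\in[0,1]$, put
$V_\lambda(\xi)=\nabla F_\sigma(x+\lambda v)-\nabla F_\sigma(x)$. As $\E v=0$,
\[
 \E\big[F_\sigma(x+v)-F_\sigma(x)\big]=\int_0^1\E\ip{V_\lambda}{v}\,d\lambda .
\]
Since $\|V_\lambda\|\le\lambda\|v\|$, Proposition~\ref{p:probe} gives
\[
 \big|\E\ip{V_\lambda}{v-\alpha B\xi}\big|\le\lambda(1+\theta)\theta r^2 .
\]
By \eqref{eq:gauss}, applied for fixed $q_0,\dots,q_{N-1}$,
\[
 \E\ip{V_\lambda}{\alpha B\xi}
 =\lambda\alpha^2\,\E\tr\big(B\,H(x+\lambda v)\,\nabla\Psi(\xi)\big).
\]
Replacing $\nabla\Psi(\xi)$ by $B$ changes this by at most
$\lambda\alpha^2b\,\E\|\nabla\Psi(\xi)-B\|_\Fr\le\lambda\theta r^2$, and turns it
into $\lambda r^2\,\E\ip{H(x+\lambda v)}P$. Integrating over $\lambda$ proves
the claim.
\end{proof}

\subsection{Convergence and Complexity}

\begin{proposition}[Descent or second-order stationarity]\label{p:search}
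Let Assumption~\ref{a:2} hold, and start a search at a point $x$ with
$\|\nabla F(x)\|\le\eps$.
\begin{enumerate}
\item[(i)] If the search accepts a step, then $F$ decreases by at least $\chi$.
\item[(ii)] If $x$ does not satisfy \eqref{eq:SOSP}, then the search accepts a
step with probability at least $1-\beta/(1+\Delta/\chi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\|v\|\le\eps/2$, the sum in Step 2(c) differs from $F(x+v)-F(x)$ by at
most
\[
 \frac{\|v\|^2}{2T}+\frac52\zeta\eps\|v\|\le\frac{\eps^2}T\le\chi .
\]
This proves (i). It also shows that $F(x+v)-F(x)\ge-3\chi$ whenever $v$ is
rejected.

For (ii), let the search run for all $T$ rounds at $x$, ignoring acceptances.
In round $t$, let $b_t$ and $P_t$ be given by \eqref{eq:B} for the list
$y_1,\dots,y_{t-1}$, and put $r_t=\alpha b_t$. Call the round \emph{good} if
$\hat b\in[b_t/4,\sqrt m\,b_t]$. In a good round,
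\begin{equation}\label{eq:r}
 \frac\eps{8m}\le r_t\le\frac\eps{2\sqrt m},\qquad\text{and so}\qquad
 \frac\chi{r_t^2}\le\theta .
\end{equation}
Define $Y_t=\ip{H(y_t)}{P_t}$. Define $X_t=2(F(x+v)-F(x))/r_t^2$ in good rounds,
and $X_t=0$ in the others. Then $|Y_t|\le1$ and $|X_t|\le80m^2$.

\emph{Conditional expectations.} Condition on the previous rounds and on a good
value of $\hat b$. Let $v^\circ=\alpha w$ be the step before truncation. By
\eqref{eq:r}, $v\ne v^\circ$ only if $\|w\|>\sqrt m\,b_t$. Both $v$ and
$v^\circ$ have symmetric laws, so the linear term of $F$ at $x$ has mean zero
under both. The remainder satisfies
$|F(x+u)-F(x)-\ip{\nabla F(x)}u|\le\|u\|^2/2$. By Lemma~\ref{l:size}, replacing
$v$ by $v^\circ$ thus changes the mean of $X_t$ by at most $5\theta^2$. It
changes the mean of $Y_t$ by at most $10\theta^2/m\le\theta^2$.
Lemma~\ref{l:stein} and \eqref{eq:r} now bound the conditional mean of $X_t-Y_t$
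by $4\theta+6\theta^2$.

A round fails to be good with conditional probability at most $6\theta^2$, and
then $X_t-Y_t\le1$. Altogether,
\[
 \E\big[X_t-Y_t\,\big|\,\text{previous rounds}\big]\le4\theta+12\theta^2\le5\theta .
\]
Each $X_t-Y_t$ lies in an interval of length $162m^2$. By the Azuma--Hoeffding
inequality,
\begin{equation}\label{eq:azuma}
 \frac1T\sum_{t=1}^T(X_t-Y_t)\le6\theta
\end{equation}
holds except with probability
$\exp(-2\theta^2T/(162m^2)^2)\le\beta/(1+\Delta/\chi)$.

\emph{The certificate.} Suppose that \eqref{eq:azuma} holds and that every step
is rejected. Then $X_t\ge-6\theta$ for all $t$ by \eqref{eq:r}, and hence
$\frac1T\sum_tY_t\ge-12\theta$. Let
$W_t=\tr\exp(-\theta\sum_{j<t}H(y_j))$, so that $W_1=d$. The Golden--Thompson
inequality and $e^{-\theta H(y_t)}\preceq(1+\theta^2)I-\theta H(y_t)$ give
\[
 W_{t+1}\le W_t\,(1+\theta^2-\theta Y_t)\le W_t\,e^{\theta^2-\theta Y_t}.
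\]
On the other hand, $W_{T+1}\ge\exp(-\theta\lambda_{\min}(\sum_tH(y_t)))$. Taking
logarithms,
\[
 \lambda_{\min}\Big(\frac1T\sum_{t=1}^TH(y_t)\Big)
 \ge\frac1T\sum_{t=1}^TY_t-\theta-\frac{\log d}{\theta T}\ge-14\theta .
\]
By Lemma~\ref{l:smooth}(i), the convex set $\partial^2_\eps F(x)$ contains a
matrix $H\succeq-15\theta I\succeq-\delta I$. Thus $x$ satisfies
\eqref{eq:SOSP}, which proves (ii).
\end{proof}

\begin{theorem}[Saddle escape without Hessian regularity]\label{t:abstract}
Let Assumption~\ref{a:2} hold. Algorithm~1 stops after at most
\[
 O\bigg(\Big(1+\frac\Delta{\eps^2}\Big)\,\delta^{-7}\,
 \log^{15}\Big(\frac2\delta\Big)\,
 \log^3\Big(\frac{2d(1+\Delta/\eps^2)}{\beta\delta}\Big)\bigg)
\]
evaluations of $G$, with an absolute implied constant. Its output $x$ satisfies
$F(x)\le F(x^0)$, and it satisfies \eqref{eq:SOSP} with probability at least
$1-\beta$. In particular, this holds with $G=\nabla F$ for every $1$-smooth
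function $F$ that is bounded below.
\end{theorem}

\begin{proof}
By \eqref{eq:oracle},
$\|G(x)-\nabla F(x)\|\le2\zeta(\eps+\|G(x)\|)$. If $\|G(x)\|\le\eps/2$, it
follows that $\|\nabla F(x)\|\le\eps$, so Proposition~\ref{p:search} applies to
every search. If $\|G(x)\|>\eps/2$, the error is at most $\|G(x)\|/4$, and
\[
 F(x-G(x))\le F(x)-\ip{\nabla F(x)}{G(x)}+\tfrac12\|G(x)\|^2
 \le F(x)-\tfrac14\|G(x)\|^2\le F(x)-\chi .
\]
Every change of $x$ therefore decreases $F$ by at least $\chi$. There are at
most $\Delta/\chi$ changes and at most $1+\Delta/\chi$ searches. A union bound
over the searches gives the probability estimate. Each search uses at most
$T(2(m+1)N+T)=O(mT^3)$ evaluations of $G$, and \eqref{eq:param} gives the stated
total.
\end{proof}

By the \emph{perturbed DY method} we mean Algorithm~1 applied to
$\varphi/(2\rho)$, with the map $G$ of Proposition~\ref{p:oracle}. Every
operation it performs on $f$, $g$ and $h$ belongs to a run of \eqref{eq:DY}.

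\begin{theorem}[Davis--Yin splitting: complexity of saddle escape]\label{t:main}
Let Assumption~\ref{a:1} hold, and let $\eps>0$, $\delta\in(0,1]$ and
$\beta\in(0,1)$. With probability at least $1-\beta$, the perturbed DY method
returns an $(\eps,\delta)$-second-order stationary point. It always stops within
\[
 \widetilde O\bigg(\kappa\Big(1+\frac\Delta{\rho\eps^2}\Big)\delta^{-7}\bigg)
\]
DY iterations, where
\[
 \kappa=1+\frac{L_h}\rho+\sqrt{\frac{L_f}\rho}\quad\text{in case (a)},\qquad
 \kappa=1+\frac{L_h}\rho+\frac{M_f\sqrt d}{\rho\,\eps\,\delta^{5/2}}
 \quad\text{in case (b)}.
\]
The notation $\widetilde O$ hides a fixed power of
$\log\big(2d\kappa(1+\Delta/(\rho\eps^2))/(\beta\delta)\big)$.
\end{theorem}

\begin{proof}
The envelope \eqref{eq:F} satisfies $F(x^0)-\inf F\le\Delta/(2\rho)$. By
\eqref{eq:param}, $1/\zeta=\widetilde O(\sqrt d\,\delta^{-5/2})$. Combine
Proposition~\ref{p:oracle}, applied to $\varphi/(2\rho)$, with
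Theorem~\ref{t:abstract}.
\end{proof}

\begin{remark}[Stepsizes and precision]
When $L_f$ is the dominant constant, the stepsize in the original units is of
order $(\rho L_f)^{-1/2}$, far above $1/L_f$. The difference step $\tau$ is much
smaller than the error of $G$. This causes no harm, because the analysis
differentiates $G$ itself and uses its accuracy only after Gaussian averaging.
Our bounds count iterations in exact arithmetic, and
$\log(\eps/\tau)=\widetilde O(1/\delta)$. The constants in \eqref{eq:param} are
much too large for practical use.
\end{remark}

\section{Convergence to Local Minimisers}\label{s:minimisers}

\subsection{Problems with the Strict Saddle Property}

We use the terminology of \cite{DD}. A stationary point of $\varphi$ is a
\emph{strict saddle} if $\varphi$ has a $C^2$ active manifold there, along which
it has a direction of negative curvature. The \emph{strict saddle property}
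means that every stationary point is a strict saddle or a local minimiser. If
$\varphi$ is semialgebraic, almost every linear perturbation of $\varphi$ has
this property \cite[Theorem~2.9]{DD}. By \cite[Theorem~3.1]{DD}, the envelope
$F$ is $C^2$ near any strict saddle $\bar x$, and $\nabla^2F(\bar x)$ has a
negative eigenvalue.

\begin{corollary}[Davis--Yin splitting: global escape]\label{c:strict}
Let Assumption~\ref{a:1} hold, and let $\varphi$ have bounded sublevel sets and
the strict saddle property. For every $\eps'>0$ and all sufficiently small
$\eps,\delta>0$, the output of the perturbed DY method is within $\eps'$ of a
local minimiser of $\varphi$ with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
Since $F(x)=\varphi(p(x))+\frac12\|x-p(x)\|^2$, the set $\{F\le F(x^0)\}$ is
compact. It contains the output. If the claim fails, this set contains
$(\eps_j,\delta_j)$-second-order stationary points $x_j$, with
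$\eps_j,\delta_j\to0$, at distance at least $\eps'$ from all local minimisers.
A cluster point $\bar x$ is stationary and is not a local minimiser, so it is a
strict saddle. Along the corresponding subsequence, the sets
$\partial^2_{\eps_j}F(x_j)$ shrink to $\{\nabla^2F(\bar x)\}$. Hence
$\nabla^2F(\bar x)\succeq0$, a contradiction.
\end{proof}

No commutation condition is needed, and both $f$ and $g$ may be nonsmooth.
However, the required tolerances depend on the instance. We now remove this
dependence, and the strict saddle property, for separable penalties.

\subsection{Problems with Separable Penalties}

The next result covers the $\ell_1$-norm, box constraints, the minimax concave
penalty and the smoothly clipped absolute deviation. In particular, it covers
the nonconvex elastic net considered in \cite{Atenas}.

\begin{theorem}[Exact local minimisers of nearby problems]\label{t:separable}
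Let Assumption~\ref{a:1} hold in case (a), normalised so that $\rho=\frac12$.
Suppose that $g(x)=\sum_ig_i(x_i)$, and that $f+h$ has an $M$-Lipschitz Hessian.
Put $L=1+L_f+L_h$, and let $\delta\in(0,1]$ and $9ML\eps\le\delta^2$. If $x$ is
$(\eps,\delta)$-second-order stationary, then there are $\hat x,v\in\R^d$ with
\[
 \|\hat x-x\|\le\frac{6L\eps}\delta,\qquad\|v\|\le\frac{9L^2\eps}\delta,
\]
such that $\hat x$ is a strict local minimiser of
$\varphi-\ip v\cdot+5\delta\|\cdot-\hat x\|^2$.
\end{theorem}

\begin{proof}
After moving a quadratic, $\varphi=\psi+g$, where each $g_i$ is convex and
$\psi$ is $L$-smooth and $\frac12$-weakly convex, with an $M$-Lipschitz Hessian.

\emph{Coordinate curvatures.} For $q\in\R^d$, write $p=p(q)$ and
$u=q-p-\nabla\psi(p)\in\partial g(p)$. The map $q\mapsto w=p+u$ is Lipschitz,
and has the Lipschitz inverse $w\mapsto w+\nabla\psi(\prox_g(w))$. Suppose that
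$\nabla F$ is differentiable at $q$. Then $q\mapsto w$ has an invertible
derivative there, so $\prox_g$ is differentiable at $w$. Write its derivative as
$\diag(1/(1+c_i))$, with $c_i\in[0,+\infty]$. With the convention
$\infty\cdot0=0$, we claim that for all $e\in\R^d$,
\begin{equation}\label{eq:hess}
 \ip{\nabla^2F(q)e}e=\min_{a\in\R^d}
 \Big\{\ip{\nabla^2\psi(p)a}a+\sum_ic_ia_i^2+\|a-e\|^2\Big\}.
\end{equation}
Indeed, differentiate $p=\prox_g(q-\nabla\psi(p))$ in the direction $e$. The
result says that $a=\nabla p(q)e$ satisfies the optimality conditions of this
strongly convex problem. The optimal value is then $\ip{e-a}e$, as claimed.

Next, for every real $c<c_i$ and all $t$ near $0$,
\begin{equation}\label{eq:minorant}
 g_i(p_i+t)\ge g_i(p_i)+u_it+\tfrac c2t^2 .
\end{equation}
For $c\le0$ this is convexity. For $c>0$, we use
\[
 g_i(p_i+t)\ge(g_i)^M_1\big(w_i+(1+c)t\big)-\tfrac12(u_i+ct)^2 .
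\]
At $w_i$, the envelope $(g_i)^M_1$ has value $g_i(p_i)+u_i^2/2$, derivative
$u_i$, and second derivative $1-1/(1+c_i)>c/(1+c)$. A second-order expansion
gives \eqref{eq:minorant}.

\emph{Choice of $\hat x$.} By \eqref{eq:SOSP}, there are finitely many points
$q^j$ within $\eps$ of $x$, and a probability vector $\mu$, such that
$\sum_j\mu_j\nabla^2F(q^j)\succeq-2\delta I$. Let $p^j,u^j,c^j$ be the
quantities associated with $q^j$. As $\|\nabla F(q^j)\|\le2\eps$, we have
$\|p^j-x\|\le3\eps$ and $\|u^j+\nabla\psi(x)\|\le5L\eps$. Thus the numbers
\[
 E_{ij}=(p^j_i-x_i)^2+L^{-2}\big(u^j_i+\partial_i\psi(x)\big)^2
\]
satisfy $\sum_iE_{ij}\le34\eps^2$ for every $j$.

Put $\mu_*=(\delta/L)^2\le1$. For each $i$, let $\hat c_i$ be the largest of the
values $c_i^j$ for which $\mu\{j:c^j_i\ge\hat c_i\}\ge\mu_*$. Then
$\mu\{j:c^j_i>\hat c_i\}<\mu_*$. Among the indices with $c_i^j\ge\hat c_i$,
choose $j(i)$ minimising $E_{ij}$. Set
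\[
 \hat x_i=p_i^{j(i)},\qquad\hat u_i=u_i^{j(i)},\qquad
 v=\hat u+\nabla\psi(\hat x).
\]
Since $E_{i,j(i)}\le\mu_*^{-1}\sum_j\mu_jE_{ij}$, we obtain
\[
 \|\hat x-x\|^2+L^{-2}\|\hat u+\nabla\psi(x)\|^2\le34L^2\eps^2/\delta^2 .
\]
This gives the bounds on $\hat x$ and $v$. It also gives
$M\|p^j-\hat x\|\le9ML\eps/\delta\le\delta$ for all $j$.

\emph{Local minimality.} Let $e$ be a unit vector with
$\sum_i\hat c_ie_i^2<\infty$. Obtain $a^j$ from $e$ by setting to zero the
coordinates with $c^j_i>\hat c_i$. Then $\sum_j\mu_j\|a^j-e\|^2\le\mu_*$. Insert
$a^j$ in \eqref{eq:hess} at $q^j$, and average over $j$:
\[
 -2\delta\le\ip{\nabla^2\psi(\hat x)e}e+\sum_i\hat c_ie_i^2
 +\delta+2L\sqrt{\mu_*}+\mu_* .
\]
Hence $\ip{\nabla^2\psi(\hat x)e}e+\sum_i\hat c_ie_i^2\ge-6\delta$. By
compactness of the unit sphere, for a large enough constant $C$ the numbers
$c_i'=\min\{\hat c_i-\delta,C\}$ satisfy
$\nabla^2\psi(\hat x)+\diag(c'_i)\succeq-8\delta I$. Since $c_i'<c_i^{j(i)}$, we
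may apply \eqref{eq:minorant} in every coordinate. As $y\to\hat x$, this yields
\[
 \varphi(y)\ge\varphi(\hat x)+\ip v{y-\hat x}-4\delta\|y-\hat x\|^2
 -o(\|y-\hat x\|^2),
\]
which completes the proof.
\end{proof}

\begin{remark}
Take $\eps=\delta^2/(9L\max\{L,M\})$ in Theorems~\ref{t:main}
and~\ref{t:separable}. With probability at least $1-\beta$, the output is then
within $\delta$ of a strict local minimiser of a problem that differs from
\eqref{eq:problem} by a linear term of norm at most $\delta$ and a quadratic
with coefficient $5\delta$. The number of DY iterations is polynomial in $L$,
$M$, $\Delta$, $1/\delta$ and $\log(d/\beta)$. It does not depend on any strict
complementarity margin.
\end{remark}

\section{Conclusion}\label{s:conclusion}

We have shown that Hessian regularity is not needed to escape saddle points in
almost dimension-free time, when curvature is measured as in \eqref{eq:SOSP}.
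For problem \eqref{eq:problem} with smooth $f$, restarted Davis--Yin iterations
with learned perturbations achieve this for every weakly convex $g$.

Several questions remain. We have no reason to believe that the power
$\delta^{-7}$ is optimal. We do not know whether the factor $\sqrt d$ for
nonsmooth $f$ is necessary, and our argument does not cover the case in which
both $f$ and $g$ are indicator functions. It would also be interesting to know
whether a single run of \eqref{eq:DY} with isotropic noise admits a comparable
bound.

\begin{thebibliography}{99}\small
\bibitem{Neon2} Z.~Allen-Zhu and Y.~Li, \emph{Neon2: finding local minima via
first-order oracles}, NeurIPS, 2018.
\bibitem{AK} S.~Arora and S.~Kale, \emph{A combinatorial, primal-dual approach
to semidefinite programs}, STOC, 2007.
\bibitem{Atenas} F.~Atenas, \emph{Splitting methods for nonconvex optimisation:
convergence and saddle point avoidance through shadow sequences},
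arXiv:2512.20433.
\bibitem{AS} F.~Atenas and M.~Solodov, \emph{Splitting methods for nonconvex
optimization in the absence of smoothness and weak convexity}, arXiv:2611.35197.
\bibitem{BCL} K.~Ball, E.~A. Carlen and E.~H. Lieb, \emph{Sharp uniform
convexity and smoothness inequalities for trace norms}, Invent. Math., 115
(1994).
\bibitem{CMO} A.~Cutkosky, H.~Mehta and F.~Orabona, \emph{Optimal stochastic
non-smooth non-convex optimization through online-to-non-convex conversion},
ICML, 2023.
\bibitem{DDD} D.~Davis, M.~D\'iaz and D.~Drusvyatskiy, \emph{Escaping strict
saddle points of the Moreau envelope in nonsmooth optimization}, SIAM J. Optim.,
32 (2022).
\bibitem{DD} D.~Davis and D.~Drusvyatskiy, \emph{Proximal methods avoid active
strict saddles of weakly convex functions}, Found. Comput. Math., 22 (2022).
\bibitem{DY} D.~Davis and W.~Yin, \emph{A three-operator splitting scheme and
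its optimization applications}, Set-Valued Var. Anal., 25 (2017).
\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos and
A.~Singh, \emph{Gradient descent can take exponential time to escape saddle
points}, NeurIPS, 2017.
\bibitem{GB} P.~Giselsson and S.~Boyd, \emph{Linear convergence and metric
selection for Douglas--Rachford splitting and ADMM}, IEEE Trans. Automat.
Control, 62 (2017).
\bibitem{Goldstein} A.~A. Goldstein, \emph{Optimization of Lipschitz continuous
functions}, Math. Program., 13 (1977).
\bibitem{GuanSo} J.~Guan and A.~M.-C. So, \emph{On computing Goldstein
approximate second-order stationary points of structured nonsmooth nonconvex
programs}, arXiv:2607.24122.
\bibitem{HLO} T.~Hoheisel, M.~Laborde and A.~Oberman, \emph{A regularization
interpretation of the proximal point method for weakly convex functions},
J. Dyn. Games, 7 (2020).
\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp and R.~Ward, \emph{Matrix
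concentration for products}, Found. Comput. Math., 22 (2022).
\bibitem{Huang} M.~Huang, \emph{Escaping saddle points for nonsmooth weakly
convex functions via perturbed proximal algorithms}, arXiv:2102.02837.
\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan,
\emph{How to escape saddle points efficiently}, ICML, 2017.
\bibitem{LiuYin} Y.~Liu and W.~Yin, \emph{An envelope for Davis--Yin splitting
and strict saddle-point avoidance}, J. Optim. Theory Appl., 181 (2019).
\bibitem{Lu} S.~Lu, M.~Razaviyayn, B.~Yang, K.~Huang and M.~Hong, \emph{Finding
second-order stationary points efficiently in smooth nonconvex linearly
constrained optimization problems}, NeurIPS, 2020.
\bibitem{MK} K.~G. Murty and S.~N. Kabadi, \emph{Some NP-complete problems in
quadratic and nonlinear programming}, Math. Program., 39 (1987).
\bibitem{Oja} E.~Oja, \emph{Simplified neuron model as a principal component
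analyzer}, J. Math. Biol., 15 (1982).
\bibitem{Catalyst} C.~Paquette, H.~Lin, D.~Drusvyatskiy, J.~Mairal and
Z.~Harchaoui, \emph{Catalyst for gradient-based nonconvex optimization},
AISTATS, 2018.
\bibitem{TRW} K.~Tsuda, G.~R\"atsch and M.~K. Warmuth, \emph{Matrix
exponentiated gradient updates for on-line learning and Bregman projection},
J. Mach. Learn. Res., 6 (2005).
\bibitem{XW} Y.~Xie and S.~J. Wright, \emph{Complexity of a projected Newton-CG
method for optimization with bounds}, Math. Program., 207 (2024).
\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra and A.~Jadbabaie,
\emph{Complexity of finding stationary points of nonconvex nonsmooth functions},
ICML, 2020.
\end{thebibliography}
\end{document}
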